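# Sharp Weighted-Energy Bounds for Doob's $h$-Transform in Destination-Constrained Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Doob's $h$-transform steers a stochastic system to a prescribed terminal law with the least expected input energy. Guidance problems, however, often weight energy differently at different times. This paper determines the largest factor by which another adapted input with the same terminal law can then outperform the transform. Over nonlinear systems with bounded Lipschitz drift and additive noise, the worst-case factor is the ratio of the supremum to the infimum of the weight, so the known optimality cannot be strengthened in that class. For linear time-varying systems whose output prediction covariance shrinks by a scalar factor, the factor is given exactly by a two-time formula in the weight. The formula holds in every output dimension and follows from a two-weight inequality whose best constant is identified. For the same linear systems, the Doob input minimizes the peak power, normalized by the remaining uncertainty, within the sharp factor $3+4\ln 2$. Unlike Kullback–Leibler optimality, these linear results also apply to deterministic destination constraints.

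**Index Terms**—Destination constraints, Doob's $h$-transform, Föllmer drift, weighted inequalities, Fisher information.

## I. Introduction

A destination-constrained model adds a drift to a stochastic system so that its terminal state meets a given requirement. Hu, Guo, Tang, Rong, and Li [1] construct this drift by Doob's $h$-transform for deterministic and distributional constraints. In the distributional case, they prove that the resulting path measure minimizes the Kullback–Leibler (KL) divergence from the unconstrained one. By Girsanov's theorem, this is the minimum-energy property studied by Föllmer [2], Dai Pra [3], and Lehec [4].

This optimality has two limitations. First, it is silent for deterministic constraints, where every admissible input has infinite expected energy. Second, it treats all times alike, whereas terminal guidance commonly weights energy by a power of the time to go [5]. Such a weight destroys the match between control cost and noise on which the $h$-transform relies. For Gaussian destinations, mismatched steering has been studied through coupled Riccati equations [6]. A recent optimality result for Föllmer processes [7] concerns a different question, the choice of the diffusion coefficient.

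The closest estimates concern a single time. The power of the Doob input is a relative Fisher information, which can be bounded by an entropy or by a Wasserstein distance [8], [9]. Chewi, Eichinger, and Pooladian [9] show that the Wasserstein bound is sharp up to a constant factor. These estimates do not take into account when a competing input spends its energy. To our knowledge, the loss of the Doob input under a time-weighted criterion has not been determined for general destinations, even for Brownian motion.

We determine this loss, which we call the *price* of the weight $w$. The contributions are the following.

1. Over the nonlinear systems admitted in [1], the worst-case price is $\sup w/\inf w$. Scalar systems with additive noise already approach this value.

2. Consider a linear system whose output prediction covariance at time $t$ is $1-\vartheta(t)$ times its initial value, with $\dot\vartheta>0$ almost everywhere. The price is exactly
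$$
\sup_{0<s,t<T}\ \frac{\int_t^T w\,\mathrm d\vartheta\ \int_s^T w^{-1}\mathrm d\vartheta}{\big(1-\sqrt{\vartheta(s)\vartheta(t)}\big)^2}. \tag{1}
$$
This is a case of an exact two-weight inequality. The choice $w\equiv1$ recovers the minimum-energy property. For $w=(1-\vartheta)^\alpha$ with $|\alpha|<1$, the price is $\big(\frac{1+\alpha}{1-\alpha}\big)^\alpha$.

3. For the same linear systems, no input with the same terminal output law lowers the normalized peak power of the Doob input by more than a factor $3+4\ln2\approx5.77$. This constant is optimal.

The linear upper bounds use a Lyapunov function of two times, one for the competing process and one for the Doob process. It builds on the evolution variational inequality for entropy [8] and on an idea from convex optimization, where the terminal point serves as the reference point in bounds on the terminal gradient [10]. The lower bounds push a rare group of trajectories just beyond the level that the noise alone would reach.

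Sections II and III collect the tools and state the problem. Sections IV and V treat nonlinear and linear systems, respectively. Section VI works out a motion model, and Section VII summarizes. The lemmas are proved in the appendices.

*Notations:* $\gamma$ is the standard Gaussian law on $\mathbb R^m$, and $N\sim\gamma$ is independent of all other variables. $\mathcal W$ is the quadratic Wasserstein distance, and $\langle\cdot,\cdot\rangle_\mu$ is the inner product of $L^2(\mu)$. We write $D(\mu)\triangleq D_{\rm KL}(\mu\|\gamma)$, $\rho_\mu\triangleq\nabla\ln(\mathrm d\mu/\mathrm d\gamma)$, and $I(\mu)\triangleq\|\rho_\mu\|_\mu^2$.

## II. Preliminaries

### A. Doob's $h$-Transform

Consider
$$
\mathrm dX_t=f(t,X_t)\,\mathrm dt+g(t,X_t)\,(u_t\,\mathrm dt+\mathrm dW_t),\qquad X_0=x_0. \tag{2}
$$
An *input* is a progressively measurable, pathwise integrable process $u$ on a filtered space on which $W$ is a Brownian motion. It may use the whole past and independent randomization. Let $\mathbb P$ be the path measure for $u=0$.

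Fix an output $AX_T\in\mathbb R^m$, with density $p$ under $\mathbb P$. For a law $\nu$ on $\mathbb R^m$, define
$$
\mathbb Q^\nu\triangleq\int\mathbb P(\cdot\mid AX_T=z)\,\nu(\mathrm dz),\qquad
h^\nu(t,x)\triangleq\int\frac{p(z\mid X_t=x)}{p(z)}\,\nu(\mathrm dz).
$$
Under $\mathbb Q^\nu$, the state obeys (2) on $[0,T)$ with the *Doob input* $u^\nu_t=g^\top\nabla_x\ln h^\nu(t,X_t)$. Its *power* is $e_\nu(t)\triangleq\mathbb E^{\mathbb Q^\nu}\|u^\nu_t\|^2$.

If an input $u$ gives $AX_T$ the law $\nu$, the energy form of KL optimality [2]–[4] states that
$$
\int_0^Te_\nu(t)\,\mathrm dt\le\int_0^T\mathbb E\|u_t\|^2\,\mathrm dt. \tag{3}
$$

### B. Entropy and Wasserstein Calculus

We use four standard facts, for measures with finite second moments.

**(F1)** $I(\mu)$ is the supremum of $\int(2x^\top\varphi-2\operatorname{div}\varphi-\|\varphi\|^2)\,\mathrm d\mu$ over smooth compactly supported fields $\varphi$. Hence $I$ is weakly lower semicontinuous.

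**(F2)** Let $I(\mu)<\infty$, and put $y(x)=x-\mathsf T(x)$, where $\mathsf T$ is the optimal transport map from $\mu$ to $\sigma$. Then $\|y\|_\mu=\mathcal W(\mu,\sigma)$, and
$$
D(\mu)-D(\sigma)\le\langle\rho_\mu,y\rangle_\mu-\tfrac12\mathcal W^2(\mu,\sigma)
$$
[8, Sec. 10.1.1, Thm. 10.4.9].

**(F3)** Let a weakly continuous curve solve $\partial_s\mu_s+\operatorname{div}(\xi_s\mu_s)=0$ on a compact interval, with $\|\xi_s\|_{\mu_s}$ and $I(\mu_s)$ bounded. Then $\mathcal W(\mu_a,\mu_b)\le\int_a^b\|\xi_s\|_{\mu_s}\mathrm ds$. For fixed $\sigma$, the functions $D(\mu_s)$ and $\frac12\mathcal W^2(\mu_s,\sigma)$ are absolutely continuous. Their derivatives are $\langle\rho_{\mu_s},\xi_s\rangle_{\mu_s}$ and $\langle y_s,\xi_s\rangle_{\mu_s}$ almost everywhere, with $y_s$ as in (F2) [8, Thms. 8.3.1, 8.4.7, Rem. 8.4.8, Sec. 10.1.2].

**(F4)** The laws $\mu^\tau$ of $e^{-\tau}Y+\sqrt{1-e^{-2\tau}}\,N$ move with velocity $-\rho_{\mu^\tau}$, and $e^{2\tau}I(\mu^\tau)$ is nonincreasing in $\tau$ [11, Ch. 5].

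## III. Problem Formulation

A *weight* is a continuous function $w:(0,T)\to(0,\infty)$. Its *price* for a given system is
$$
\mathcal C(w)\triangleq\sup_u\frac{\int_0^Tw(t)\,e_\nu(t)\,\mathrm dt}{\int_0^Tw(t)\,\mathbb E\|u_t\|^2\,\mathrm dt}. \tag{4}
$$
Here $\nu$ is the law of $AX_T$ under $u$, and the supremum is over inputs for which the denominator is finite and positive. Thus $\mathcal C(w)$ is the largest gain obtainable, over all destinations, by replacing the Doob input.

**Remark 1 (Admissible Competitors).** Suppose that the constraint map of [1] has the form $H(x)=H_0(Ax)$. Both constrained measures of [1] are then of the form $\mathbb Q^\nu$. A competitor must reproduce $\nu$, but it need not preserve any conditional path law. For $H(x)=Ax$, this requirement is exactly the destination constraint.

**Remark 2 (Regularity of the Examples).** The lower bounds in Theorems 1–3 use bounded inputs. By Girsanov's theorem and Jensen's inequality, $\nu$ then has a density $\pi$ such that $\pi/p$ has moments of all orders under $p$. Since $p$ has a Gaussian lower bound, Hölder's inequality gives $\int(\pi/p)e^{-a\|z\|^2}\mathrm dz<\infty$ for every $a>0$. These destinations therefore satisfy [1, Assumption 5] with $H(x)=Ax$.

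## IV. Destination-Constrained Nonlinear Systems

Inequality (3) gives a crude bound on the price. In the generality of [1], that bound is optimal.

**Theorem 1 (Price for Nonlinear Systems).** *Every system satisfying Assumptions 1 and 2 of [1] (bounded regular coefficients and uniform ellipticity) has $\mathcal C(w)\le\sup w/\inf w$. For every $C<\sup w/\inf w$, there is a scalar system with $g=A=1$ and bounded Lipschitz $f$ such that $\mathcal C(w)>C$.*

*Proof:* The upper bound follows from (3).

For the converse, choose $t_1\ne t_2$ with $w(t_1)/w(t_2)>C$, and fix $\epsilon\in(0,1)$. Take disjoint closed windows $J_i\ni t_i$ in $(0,T)$ with $|J_1|=\ell$ and $|J_2|=\ell/(1+\epsilon)$.

For $\lambda>0$, let $b$ be a bounded Lipschitz function whose only zeros are $0,\lambda,3\lambda$. Let it be positive on $(-\infty,0)\cup(\lambda,3\lambda)$, negative on the other two intervals, and decreasing near $3\lambda$. Set
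$$
f(t,x)=M\operatorname{dist}(t,J_1\cup J_2)\,b(x),\qquad x_0=0,\qquad u_t=\frac{(1+\epsilon)\lambda}{|J_2|}\mathbf 1_{J_2}(t).
$$
We let $M\to\infty$ first and then $\lambda\to\infty$.

*Behavior outside the windows.* Fix a Brownian path and a compact interval $K$ on which $b\le-b_0<0$. Suppose that the state stays in $K$ during a time interval $J$ outside the windows. Its increment is then at most that of $W$ minus $Mb_0\int_J\operatorname{dist}(t,J_1\cup J_2)\,\mathrm dt$. By uniform continuity of $W$, for large $M$ the state cannot rise by a fixed amount within $K$, and it leaves $K$ in time $o(1)$. The symmetric statement holds where $b>0$.

Hence, on each of the three intervals outside the windows, the state is driven to $0$ or $3\lambda$ according as it enters below or above $\lambda$.

*The conditioned process uses $J_1$.* Let $\zeta_i$ be the increment of $X$ over $J_i$, which is $\mathcal N(0,|J_i|)$ under $\mathbb P$. Let $E=\{X_T>\lambda\}$. As $M\to\infty$, the indicator of $E$ converges almost surely to that of an event $E_\infty$ with
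$$
\{\zeta_1>\lambda,\ |\zeta_2|<\lambda\}\subset E_\infty\subset\{\zeta_1>\lambda\}\cup\{\zeta_2>\lambda\}.
$$
Since $|J_2|<|J_1|$, it follows that $\mathbb P(\zeta_1>\lambda\mid E)\to1$.

*The Doob process does the same.* Both under $u$ and under $\mathbb P(\cdot\mid E)$, the state enters the last interval above $\lambda$ with probability tending to one. Moreover, the event of so entering differs from $E$ by an event whose $\mathbb P$-probability vanishes as $M\to\infty$.

Two independently driven copies entering above $\lambda$ soon stay in an arbitrarily small neighborhood of $3\lambda$. Because $b$ decreases there, their distance is dominated, until they meet, by a Brownian motion of variance parameter $2$ started near zero. They therefore meet before $T$ with probability tending to one. Thus the total variation distance between $\nu$ and $\mathbb P(X_T\in\cdot\mid E)$ tends to zero.

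The measures $\mathbb Q^\nu$ and $\mathbb P(\cdot\mid E)$ have the same conditional laws given $X_T$. Consequently, $\mathbb Q^\nu(\zeta_1>\lambda)\to1$.

*Energies.* Under $\mathbb Q^\nu$, the increment $\zeta_1$ is $\int_{J_1}u^\nu_t\,\mathrm dt$ plus an $\mathcal N(0,\ell)$ variable. The Cauchy–Schwarz inequality gives
$$
\int_{J_1}e_\nu\,\mathrm dt\ge(1-o(1))\frac{\lambda^2}{\ell},\qquad\text{whereas}\qquad\int_0^Tu_t^2\,\mathrm dt=(1+\epsilon)^3\frac{\lambda^2}{\ell}.
$$
For small $\ell$ and $\epsilon$, the ratio in (4) exceeds $C$. ∎

## V. Destination-Constrained Linear Systems

### A. Reduction to Brownian Motion

Let $f=F(t)x$ and $g=G(t)$, with $F$ and $G$ continuous. Let $\Phi$ be the transition matrix. Define $B(t)\triangleq A\Phi(T,t)G(t)$ and the output prediction covariance $\Sigma_A(t,T)\triangleq\int_t^TBB^\top\mathrm dr$.

**Assumption 1 (Proportional Prediction Covariance).** $\Sigma_0\triangleq\Sigma_A(0,T)$ is positive definite, and $\Sigma_A(t,T)=(1-\vartheta(t))\Sigma_0$ for a scalar function $\vartheta$ with $\dot\vartheta>0$ almost everywhere.

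This holds for every scalar output with $B\ne0$ almost everywhere. It also holds for the position output of the motion model in [1].

Write $\Sigma_0^{-1/2}B=\dot\vartheta^{1/2}O$, so that $O$ has orthonormal rows almost everywhere. Define
$$
Z_{\vartheta(t)}\triangleq\Sigma_0^{-1/2}A\big(\Phi(T,t)X_t-\Phi(T,0)x_0\big),\qquad v_{\vartheta(t)}\triangleq\dot\vartheta(t)^{-1/2}O(t)u_t .
$$
By Lévy's characterization, with a new standard Brownian motion $W$ in $\mathbb R^m$,
$$
Z_s=\int_0^sv_r\,\mathrm dr+W_s,\qquad 0\le s\le1. \tag{5}
$$

We have $\dot\vartheta\|v\|^2\le\|u\|^2$, with equality when $u$ lies in the range of $O^\top$. The function $h^\nu$ depends on the state only through $Z$. Hence the Doob input lies in that range and corresponds to the Doob input of (5). Conversely, a bounded $v$ is realized by the bounded input $u=\dot\vartheta^{1/2}O^\top v$.

It therefore suffices to study (5). In the lemmas and proofs below, $\nu$ and $e_\nu$ refer to that system.

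### B. The Exact Two-Weight Constant

The following lemmas, proved in Appendices A–C, provide a formula for the power, the Lyapunov function, and the extremal inputs.

**Lemma 1 (Power of the Doob Input).** *Let $\nu$ have a finite second moment, and let $\nu_t$ be the law of $\sqrt t\,Y+\sqrt{1-t}\,N$ with $Y\sim\nu$. Then $e_\nu(t)=I(\nu_t)/t$ for $0<t<1$. This quantity is nondecreasing in $t$ and lower semicontinuous in $(\nu,t)$.*

For the next lemma, consider (5) on a longer interval $[0,S]$, with $S>1$. Call an input *regular* if it is bounded and, for some $\varepsilon>0$, vanishes outside $[\varepsilon,S-\varepsilon]$ and is adapted to the filtration delayed by $\varepsilon$. For $0<s\le S$ and $0<t\le1/S$, put
$$
\mu_s\triangleq\operatorname{Law}(Z_s/\sqrt s),\qquad\sigma_t\triangleq\operatorname{Law}\big(\sqrt t\,Z_S+\sqrt{1-St}\,N\big).
$$
For $s<S$, define
$$
c\triangleq\frac1{1-\sqrt{st}},\qquad k\triangleq c-1,\qquad
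\Gamma(s,t)\triangleq D(\mu_s)-D(\sigma_t)-\frac c2\,\mathcal W^2(\mu_s,\sigma_t).
$$

**Lemma 2 (Two-Time Lyapunov Function).** *For a regular input, $\Gamma$ is locally absolutely continuous in each variable separately. For each fixed value of the other variable, almost everywhere,*
$$
2\,\partial_s(k\Gamma)\le k\,\mathbb E\|v_s\|^2,\qquad 2\,\partial_t\Big(\frac\Gamma k\Big)\le-\frac{I(\sigma_t)}{tk}. \tag{6}
$$
*Moreover, $\Gamma\le0$ for $s\le\varepsilon$, and $\liminf_{s\uparrow S}2k\,\Gamma(s,1/S)\ge I(\sigma_{1/S})$.*

**Lemma 3 (Extremal Inputs).** *Fix $t\in(0,1)$ and $\epsilon>0$. Let $\theta\in(0,1)$ be a random time, known at time zero and independent of $W$. Let $\psi(\theta,r)\ge0$ vanish for $r<\theta$, be bounded by an integrable function of $r$, and satisfy*
$$
\int_0^1\psi(\theta,r)\,\mathrm dr\ge1-\sqrt{\theta t}.
$$
*Then there is a bounded input of (5), acting on one coordinate only, such that $e_\nu(t)>0$ and*
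$$
\mathbb E\|v_r\|^2\le(1+\epsilon)^3\,e_\nu(t)\,\mathbb E\,\psi(\theta,r)^2\qquad\text{for all }r.
$$

We can now state the main result.

**Theorem 2 (Exact Two-Weight Inequality).** *Let $\omega$ be a nonzero Borel measure on $(0,1)$, and let $w$ be a weight on $(0,1)$. Put $\Omega(t)\triangleq\omega([t,1))$ and $V(s)\triangleq\int_s^1w^{-1}\mathrm dr$. In every dimension $m\ge1$, the least constant $C\in(0,\infty]$ such that*
$$
\int_0^1e_\nu(t)\,\omega(\mathrm dt)\le C\int_0^1w(s)\,\mathbb E\|v_s\|^2\,\mathrm ds \tag{7}
$$
*holds for all inputs of (5), with $\nu=\operatorname{Law}(Z_1)$, is*
$$
\mathcal B\triangleq\sup_{0<s,t<1}\frac{\Omega(t)\,V(s)}{(1-\sqrt{st})^2}.
$$

*Proof: 1) Lower bound.* Fix $s,t$ and $M>0$. Put $a=\min\{1/w,M\}$ and $V_M=\int_s^1a\,\mathrm dr$. Apply Lemma 3 with $\theta=s$ and $\psi=(1-\sqrt{st})\,a\,\mathbf 1_{[s,1)}/V_M$. Since $wa^2\le a$,
$$
\int_0^1w\,\mathbb E\|v_r\|^2\mathrm dr\le(1+\epsilon)^3e_\nu(t)\,\frac{(1-\sqrt{st})^2}{V_M}.
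$$
By Lemma 1, the left side of (7) is at least $\Omega(t)e_\nu(t)$. Letting $\epsilon\to0$ and $M\to\infty$ gives $C\ge\mathcal B$.

*2) Reduction to finite support.* For the upper bound, assume $\mathcal B<\infty$ and rescale $\omega$ so that $\mathcal B=1$. Then $V(0)<\infty$, so an input of finite weighted energy gives $\nu$ a finite second moment.

Move the mass of each dyadic interval $[i2^{-n},(i+1)2^{-n})$ with $i\ge1$ to its left endpoint, and discard the remaining mass. This does not increase $\Omega$. By Lemma 1 and Fatou's lemma, it suffices to prove (7) with $C=1$ when $\mathcal B\le1$ and $\omega$ has finitely many atoms $t_1<\dots<t_J$.

Put $\Omega_j=\Omega(t_j)$ and $S=1/t_J$, and define
$$
U(s)\triangleq\min_{1\le j\le J}\frac{(1-\sqrt{st_j})^2}{\Omega_j},\qquad 0\le s\le S.
$$
The function $U$ is piecewise smooth and decreases strictly to $U(S)=0$. Also, $V\le U$ on $[0,1]$. Let $\bar w\triangleq-1/U'$.

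*3) Delaying the input.* Define $\phi(s)=V^{-1}(\min\{U(s),V(0)\})$. This function is absolutely continuous and nondecreasing, with $\phi(0)=0$, $\phi(S)=1$, and $\phi(s)\le s$.

Extend $W$ to $[0,S]$ by independent increments. Then $\tilde v_s=\phi'(s)v_{\phi(s)}$ is an input on $[0,S]$. Its terminal state is $Z_1+W_S-W_1$, so its laws $\sigma_t$ equal $\nu_t$. Wherever $\phi'>0$, we have $\bar w\,\phi'=w(\phi)$. Hence
$$
\int_0^S\bar w\,\mathbb E\|\tilde v_s\|^2\mathrm ds=\int_0^1w\,\mathbb E\|v_s\|^2\mathrm ds.
$$
It remains to prove, for every input $v$ on $[0,S]$ and with $e(t)\triangleq I(\sigma_t)/t$, that
$$
\sum_{j=1}^J\omega(\{t_j\})\,e(t_j)\le\int_0^S\bar w\,\mathbb E\|v_s\|^2\mathrm ds. \tag{8}
$$

Regular inputs are dense for the norm on the right: truncate, cut off near both endpoints, and shift forward in time. Convergence in this norm implies convergence of $Z_S$ in $L^2$, since $\int_0^S\bar w^{-1}=U(0)<\infty$. By (F1), we may therefore assume that $v$ is regular.

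*4) Integration along a staircase.* As functions of $\sqrt s$, the quantities $(1-\sqrt{st_j})/\sqrt{\Omega_j}$ are lines. Their intercepts increase with $j$, and their slopes decrease with $j$. Thus the minimizing index in $U$ is nondecreasing in $s$. It equals $1$ near $s=0$ and $J$ near $s=S$.

Form a staircase in the $(s,t)$-plane that runs horizontally at height $t_j$ while $j$ is the minimizing index, and vertically at each switch. Along it, set
$$
\bar\Omega\triangleq\frac{(1-\sqrt{st})^2}{U(s)},\qquad L\triangleq\frac{2k\bar\Omega}{t}\,\Gamma=\frac{2s}{kU}\,\Gamma .
$$
The two expressions for $L$ agree because $k^2(1-\sqrt{st})^2=st$.

On a horizontal segment at height $t_j$, we have $\bar\Omega=\Omega_j$. Hence $\bar\Omega$ is a continuous decreasing function of $t\in[t_1,t_J]$ alone. By the definition of $U$, it satisfies $\bar\Omega(t_j)\ge\Omega_j$ for every $j$, with equality at $j=J$.

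On a horizontal segment, differentiation gives $\bar w=k\bar\Omega/t$. The first expression for $L$ and (6) yield
$$
\frac{\mathrm dL}{\mathrm ds}\le\bar w\,\mathbb E\|v_s\|^2.
$$
On a vertical segment, differentiation gives $-\bar\Omega'=s/(kU)$. The second expression for $L$ and (6) yield
$$
\frac{\mathrm dL}{\mathrm dt}\le\bar\Omega'(t)\,e(t).
$$
By Lemma 2, $L\le0$ near the start, and $\liminf L\ge\Omega_Je(t_J)$ at the end. Integrating along the staircase gives
$$
\Omega_Je(t_J)-\int_{t_1}^{t_J}e\,\bar\Omega'\,\mathrm dt\le\int_0^S\bar w\,\mathbb E\|v_s\|^2\mathrm ds.
$$

By (F4), $e$ is nondecreasing. With $e(t_0)\triangleq0$, the left side is therefore at least
$$
\sum_j\bar\Omega(t_j)\big(e(t_j)-e(t_{j-1})\big)\ge\sum_j\Omega_j\big(e(t_j)-e(t_{j-1})\big)=\sum_j\omega(\{t_j\})\,e(t_j).
$$
This proves (8). ∎

**Corollary 1 (Price for Linear Systems).** *Under Assumption 1, $\mathcal C(w)$ equals (1). In particular:*

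*(a) With $\mathcal A\triangleq\sup_s(1-\vartheta(s))^{-2}\int_s^Tw\,\mathrm d\vartheta\int_s^Tw^{-1}\mathrm d\vartheta$, we have $\mathcal A\le\mathcal C(w)\le4\mathcal A$.*

*(b) For $w=(1-\vartheta)^\alpha$, the price is $\big(\frac{1+\alpha}{1-\alpha}\big)^\alpha$ if $|\alpha|<1$, and it is infinite otherwise.*

*Proof:* Pass to the time $\vartheta$ and apply Theorem 2 with $\omega(\mathrm dt)=w\,\mathrm dt$.

For (a), the lower bound follows by taking $s=t$. The upper bound follows from the monotonicity of $\Omega$ and $V$, together with
$$
1-\sqrt{st}\ge\tfrac12\big((1-s)+(1-t)\big). \tag{9}
$$

For (b) with $|\alpha|<1$, we have $\Omega(t)V(s)=(1-t)^{1+\alpha}(1-s)^{1-\alpha}/(1-\alpha^2)$. Inequality (9) and the weighted arithmetic–geometric mean inequality give the stated value as an upper bound. Both are asymptotically equalities when $s,t\to1$ with $(1-t)/(1-s)=(1+\alpha)/(1-\alpha)$. For $|\alpha|\ge1$, one of the two integrals diverges. ∎

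Thus the price is finite precisely when $w$ satisfies Muckenhoupt's $A_2$ condition [12], with respect to $\mathrm d\vartheta$, on the intervals that end at the terminal time.

**Remark 3 (Sharpness for Deterministic Constraints).** Consider (5) with $m=1$, and suppose that $\int_{1/2}^1w(r)(1-r)^{-1}\mathrm dr<\infty$. The price is then unchanged if only deterministic constraints $H(Z_1)=0$ are allowed.

To see this, follow a bounded near-extremal input until time $1-\delta$. Choose a finitely valued function $Y$ of $Z_{1-\delta}$ with $\mathbb E(Y-Z_{1-\delta})^2\le\delta$, and finish with $v_r=(Y-Z_r)/(1-r)$. Then $Z_1=Y$, and on this last interval
$$
\mathbb Ev_r^2=\frac{\mathbb E(Y-Z_{1-\delta})^2}{\delta^2}+\frac1{1-r}-\frac1\delta\le\frac1{1-r}.
$$
As $\delta\to0$, the extra cost vanishes and the terminal law converges. By Lemma 1 and Fatou's lemma, the ratio (4) does not decrease in the limit.

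Finally, any finitely supported $\nu$ is the law of $W_1$ conditioned on $H(W_1)=0$. It suffices to take a $C^1$ function $H$ whose zeros are the atoms $z$ of $\nu$, with $|H'(z)|=p(z)/\nu(\{z\})$.

### C. Peak Power

For a point destination $z$ in (5), Lemma 1 gives $e_\nu(t)=\|z\|^2+mt/(1-t)$. Power is therefore naturally measured on the scale $1/(1-t)$. In the original time, define
$$
\mathcal P(u)\triangleq\operatorname*{ess\,sup}_{0<t<T}\ \frac{1-\vartheta(t)}{\dot\vartheta(t)}\,\mathbb E\|u_t\|^2 .
$$

**Theorem 3 (Sharp Peak-Power Bound).** *Under Assumption 1, every input $u$ that gives $AX_T$ the law $\nu$ satisfies*
$$
\mathcal P(u^\nu)\le(3+4\ln2)\,\mathcal P(u).
$$
*For every such system, the constant cannot be reduced.*

*Proof:* We work with (5), where $\mathcal P(v)=\operatorname{ess\,sup}_s(1-s)\mathbb E\|v_s\|^2$. Define
$$
R(x)\triangleq\begin{cases}\frac{4\sqrt3}{9}\sqrt x,&0\le x\le\frac13,\\[2pt]\frac14(1+x)^2,&x\ge\frac13,\end{cases}
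\qquad q(x)\triangleq\frac1{xR'(x)^2}.
$$
The function $R$ is $C^1$ on $(0,\infty)$. The arithmetic–geometric mean inequality for $\frac13,\frac13,\frac13,x$ shows that $R(x)\le(1+x)^2/4$. The function $q$ is constant on $(0,\frac13]$ and decreasing afterwards. Moreover,
$$
C_*\triangleq\int_0^\infty\frac{\mathrm dx}{xR'(x)}=3+\int_{1/3}^\infty\frac{2\,\mathrm dx}{x(1+x)}=3+4\ln2 .
$$

*1) Upper bound.* Fix $t$, and write $\tau=1-t$ and $x=(1-s)/\tau$. Take $\omega=\delta_t$ and $1/w(s)=\tau R'(x)$. By (9),
$$
V(s)=\tau^2R(x)\le(1-\sqrt{st})^2,
$$
so $\mathcal B\le1$. Theorem 2 gives
$$
e_\nu(t)\le\mathcal P(v)\int_0^1\frac{w(s)}{1-s}\,\mathrm ds\le\frac{C_*\,\mathcal P(v)}{\tau}.
$$

*2) Sharpness.* Fix $K>\frac13$, and let $\Xi$ have density $-Rq'/C_K$ on $[\frac13,K]$. Integration by parts gives
$$
C_K=\int_0^KqR'\,\mathrm dx-\frac1K\longrightarrow C_*\qquad(K\to\infty).
$$
Put $t=1-\tau$, $\theta=1-\tau\Xi$, and $x=(1-r)/\tau$. Define
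$$
\psi(\theta,r)=(1+\epsilon)\,R'(x)\,R(\Xi)^{-1/2}\,\mathbf 1_{\{x\le\Xi\}} .
$$
Its integral in $r$ is $(1+\epsilon)\tau(1+\Xi)/2$. For small $\tau$, this exceeds $1-\sqrt{\theta t}$ uniformly in $\Xi\le K$. Also,
$$
\mathbb E\psi^2\le\frac{(1+\epsilon)^2R'(x)^2q(x)}{C_K}=\frac{(1+\epsilon)^2}{xC_K}.
$$
Lemma 3 yields an input with $\mathcal P(v)\le(1+\epsilon)^5\tau e_\nu(t)/C_K$. Since $e_\nu$ is nondecreasing, $\mathcal P(u^\nu)\ge\tau e_\nu(t)>0$. Let $\epsilon\to0$ and $K\to\infty$. ∎

## VI. Example: Nearly Constant Velocity Model

Take the planar model of [1, Sec. VI] with the position as output. This is the setting of the hexagonal constraint there. The matrix $B(t)$ is a multiple of $(T-t)I_2$, so $1-\vartheta(t)=(1-t/T)^3$. For the time-to-go weight $w=(T-t)^\beta$, Corollary 1 gives
$$
\mathcal C(w)=\Big(\frac{3+\beta}{3-\beta}\Big)^{\beta/3},\qquad|\beta|<3 .
$$

| $\beta$ | $0$ | $\pm1$ | $\pm2$ | $\pm3$ |
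|---|---|---|---|---|
| Price | $1$ | $2^{1/3}\approx1.26$ | $5^{2/3}\approx2.92$ | $\infty$ |

By Theorem 3, $\operatorname{ess\,sup}_t(T-t)\mathbb E\|u_t\|^2$ for the Doob input is within a factor $3+4\ln2$ of its optimum, for every law of the terminal position.

Assumption 1 fails when position and velocity are both prescribed, and the price then changes. Let $u$ be a nonzero constant on $[0,T/2]$ and zero afterwards. The Doob input for the resulting shifted Gaussian law is the $L^2$ projection of $u$ onto affine functions of time. This projection does not vanish at $T$, so the price is already infinite for $\beta\le-1$.

## VII. Conclusion

We have determined how far the energy optimality of Doob's $h$-transform extends to time-weighted criteria. Over nonlinear systems, the worst-case price is $\sup w/\inf w$. For linear systems with proportional prediction covariance, the price is exactly (1), and the normalized peak power is optimal within the sharp factor $3+4\ln2$. The exact price for linear outputs that violate Assumption 1, including joint position and velocity constraints, is not determined here.

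## Appendix A: Proof of Lemma 1

Under $\mathbb Q^\nu$, the process is a Brownian bridge ending at $Y\sim\nu$. Hence $Z_t$ has the law of $tY+\sqrt{t(1-t)}\,N$. By Bayes' rule, $h^\nu(t,\cdot)$ is the density of this law relative to $\mathcal N(0,tI_m)$. Rescaling by $\sqrt t$ gives $e_\nu(t)=I(\nu_t)/t$.

Monotonicity follows from (F4) with $t=e^{-2\tau}$. Lower semicontinuity follows from (F1). ∎

## Appendix B: Proof of Lemma 2

For $s\le\varepsilon$, we have $\mu_s=\gamma$, so $\Gamma\le0$. For $s\ge\varepsilon$, the state $Z_s$ is the sum of $W_s-W_{s-\varepsilon}$ and an independent vector with bounded second moment. Thus $\mu_s$ has a smooth positive density, and $I(\mu_s)$ is bounded on $(0,S]$.

Write $\rho=\rho_{\mu_s}$ and $\bar v(x)=\mathbb E[v_s\mid Z_s=\sqrt s\,x]$. By Itô's formula, $\mu_s$ moves with velocity
$$
\frac{2\sqrt s\,\bar v-\rho}{2s}.
$$
Next, $\sigma_{1/S}=\mu_S$. By (F4), $I(\sigma_t)\le I(\mu_S)$, and $\sigma_t$ moves in $t$ with velocity $\rho^*/(2t)$, where $\rho^*=\rho_{\sigma_t}$. Hence (F3) applies to both curves.

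Put $\Delta=D(\mu_s)-D(\sigma_t)$ and $\mathcal W=\mathcal W(\mu_s,\sigma_t)$. Note that
$$
2s\,\partial_sc=2t\,\partial_tc=kc,\qquad c+kc=c^2 .
$$

*The variable $s$.* Let $y$ be the field in (F2) for the transport from $\mu_s$ to $\sigma_t$. Take inner products in $L^2(\mu_s)$. By (F3) and (F2), respectively,
$$
2s\,\partial_s\Gamma=\langle\rho-cy,\ 2\sqrt s\,\bar v-\rho\rangle-\frac{kc}2\|y\|^2,\qquad
c\,\Gamma\le c\langle\rho,y\rangle-\frac{c+c^2}2\|y\|^2 .
$$
Adding these relations and writing $\eta=\rho-cy$ gives
$$
2s\,\partial_s\Gamma+c\,\Gamma\le2\sqrt s\,\langle\eta,\bar v\rangle-\|\eta\|^2\le s\|\bar v\|^2\le s\,\mathbb E\|v_s\|^2 .
$$
Multiplication by $k/s$ gives the first inequality in (6).

*The variable $t$.* Let $y^*$ be the field for the transport from $\sigma_t$ to $\mu_s$. By (F2), $-\langle\rho^*,y^*\rangle_{\sigma_t}\le\Delta-\frac12\mathcal W^2$. Therefore,
$$
2t\,\partial_t\Gamma=-I(\sigma_t)-c\langle\rho^*,y^*\rangle_{\sigma_t}-\frac{kc}2\mathcal W^2\le-I(\sigma_t)+c\,\Gamma .
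$$
Subtracting $c\,\Gamma$ and dividing by $tk$ gives the second inequality in (6).

*The terminal limit.* Take $t=1/S$ and $s>S-\varepsilon$, and put $\ell=\frac12\ln(S/s)$. The input vanishes on $[s,S]$, so (F3) gives
$$
\Delta=\int_s^SI(\mu_r)\,\frac{\mathrm dr}{2r},\qquad
\mathcal W^2\le\Big(\int_s^S\sqrt{I(\mu_r)}\,\frac{\mathrm dr}{2r}\Big)^2\le\ell\,\Delta .
$$
Hence $2k\Gamma\ge(2-c\ell)\,k\Delta$. As $s\uparrow S$, both $c\ell$ and $k\ell$ tend to one. By (F1), $\liminf\Delta/\ell\ge I(\mu_S)$, which proves the last assertion. ∎

## Appendix C: Proof of Lemma 3

Coordinates without input do not contribute to $e_\nu$, so take $m=1$. Since $\psi$ has an integrable bound and $1-\sqrt{\theta t}\ge1-\sqrt t$, there are $M,\delta>0$ such that $\hat\psi=(1+\epsilon)\min\{\psi,M\}$ satisfies
$$
\int_0^1\hat\psi(\theta,r)\,\mathrm dr\ge1-\sqrt{\theta t}+\delta .
$$
For large $\lambda$, define
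$$
E=\{W_\theta\ge\lambda\sqrt\theta\},\qquad v_r=\lambda\,t^{-1/2}\,\hat\psi(\theta,r)\,\mathbf 1_E .
$$
This input is bounded, and it is adapted because it vanishes before $\theta$. The event $E$ is independent of $\theta$ and has probability $p_\lambda=\Pr(N\ge\lambda)$. Thus
$$
\mathbb Ev_r^2\le(1+\epsilon)^2\,\frac{\lambda^2p_\lambda}{t}\,\mathbb E\psi(\theta,r)^2 . \tag{10}
$$

Let $\xi=\sqrt t\,Z_1+\sqrt{1-t}\,N$, which has law $\nu_t$. Off $E$, it coincides with the standard normal variable $\sqrt t\,W_1+\sqrt{1-t}\,N$. On $E$,
$$
\xi\ge(1+\delta)\lambda+\sqrt t\,(W_1-W_\theta)+\sqrt{1-t}\,N .
$$
Given $\theta$ and $E$, the sum of the last two terms is centered Gaussian with variance at most one. Since $\Pr(N>\lambda+1)=o(p_\lambda)$ as $\lambda\to\infty$,
$$
\Pr(\xi>\lambda+1)\le(1+o(1))\,p_\lambda,\qquad\Pr(\xi\ge\lambda+2)\ge(1-o(1))\,p_\lambda .
$$

Let $\varphi(x)=\min\{(x-\lambda-1)_+,1\}$. Integration by parts and the Cauchy–Schwarz inequality give
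$$
I(\nu_t)\ge\frac{\big(\mathbb E[\xi\varphi(\xi)-\varphi'(\xi)]\big)^2}{\mathbb E\varphi(\xi)^2}\ge(1-o(1))\,\lambda^2p_\lambda .
$$
By Lemma 1, $\lambda^2p_\lambda/t\le(1+\epsilon)\,e_\nu(t)$ for large $\lambda$. Substitution into (10) proves the claim. ∎
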